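# Soft-thresholding message passing on sparse matrices can exceed the Donoho–Tanner threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the recovery threshold of the Kabashima–Wadayama algorithm depends on the number $j$ of non-zero entries per column of a regular random matrix. We treat large fixed $j$ and compression rates $1/2\le\alpha<1$, with a scale-free initialization and a floor that prevents division by zero. The entries satisfy moment conditions, the signal density is bounded away from zero, and the signal size tends to infinity before the number of iterations. If the non-zero matrix entries are copies of a symmetric variable $F$, the threshold lies below that of Donoho and Tanner by an explicit multiple of $\mathrm{Var}(F^2)/j$, to leading order. For random signs this term vanishes, and the deficit is an explicit multiple of $1/j^2$. Multiplying the variance messages by a suitable constant $1+s/j$ turns that deficit into a gain. The resulting algorithm uses no prior, costs $O(N)$ per update, and recovers signals strictly beyond the Donoho–Tanner threshold.

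## I. Introduction

In compressed sensing, a signal of length $N$ with a fraction $\rho$ of non-zero entries is reconstructed from $M=\alpha N$ linear measurements. For dense Gaussian matrices, $l_1$-norm minimization succeeds up to the Donoho–Tanner weak threshold $\rho_c(\alpha)$ [2]. Approximate message passing (AMP) with optimally tuned soft thresholding stops at exactly the same density [3], [5]. This value is universal over a wide class of dense matrices [6].

Sparse matrices reduce the cost of an update to $O(N)$. For matrices with $j$ non-zero entries per column and $k$ per row, Kabashima and Wadayama [1] derived a soft-thresholding algorithm from belief propagation. Its dense limit is the parameter-free AMP of [4]. With Gaussian entries and $(j,k)=(10,20)$ they measured a threshold near $0.165$, against $\rho_c(1/2)=0.1928$. A later study [10] describes it as known that $l_1$-based algorithms do worse on sparse matrices than on dense ones. Two questions arise:

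- Is the loss caused by the sparsity of the matrix, or by the values of its non-zero entries?
- Is the dense matrix really the best case for an algorithm of this kind?

The analyses of relaxed belief propagation and sparse AMP in [7]–[9] let the degree diverge at a fixed number of iterations, so the loss is invisible to them. We keep the degree fixed and control the corrections uniformly over all iterations.

Under the assumptions of Section II, we will show that the loss of order $1/j$ comes entirely from the unequal magnitudes of the entries. Random signs lose only at order $1/j^2$. We will also show that a slight attenuation of the messages, a device borrowed from normalized min-sum decoding [11], reverses the sign of this last term. The Donoho–Tanner threshold has been passed before by replacing soft thresholding with other denoisers [10], [12]. Here the denoiser is unchanged, and the gain is due to the sparsity of the matrix.

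Section II gives the setting and the theorems, and Section III proves them. Section IV evaluates the formulas, and Section V is a summary.

## II. The problem setting

Fix a rational $\alpha=j/k\in(0,1)$. The positions of the non-zero entries of the $M\times N$ matrix $\boldsymbol F$ are uniform among patterns with $j$ per column and $k$ per row. Their values are independent copies of a symmetric variable $F$. We assume that $\mathbb EF^2=1$, that all moments of $F$ are finite, and that $\mathbb E|F|^{-\kappa}<\infty$ for some $\kappa\in(0,1]$. Put $\beta=\mathrm{Var}(F^2)$, which is $2$ for Gaussian entries and $0$ exactly for random signs.

The signal entries $x_i^0$ are independent of one another and of $\boldsymbol F$, with law $(1-\rho)\delta_0+\rho\pi$. Here $\pi$ has no atom at zero and has all moments finite. We observe $\boldsymbol y=\boldsymbol F\boldsymbol x^0$.

Let $\eta(x;a)=\mathrm{sgn}(x)(|x|-a)_+$. With sums running over neighbors, one iteration is

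$$C_{\mu\to i}=\omega\max\Big\{\sum_{l\ne i}F_{\mu l}^2\chi_{l\to\mu},\ \ell\Big\},\qquad D_{\mu\to i}=\sum_{l\ne i}F_{\mu l}x_{l\to\mu},\tag{1}$$

$$A_{i\to\mu}=\sum_{\nu\ne\mu}\frac{F_{\nu i}^2}{C_{\nu\to i}},\qquad B_{i\to\mu}=\sum_{\nu\ne\mu}\frac{F_{\nu i}(y_\nu-D_{\nu\to i})}{C_{\nu\to i}},$$

$$x_{i\to\mu}=\frac{\eta(B_{i\to\mu};1)}{A_{i\to\mu}},\qquad \chi_{i\to\mu}=\frac{\mathbf 1\{|B_{i\to\mu}|>1\}}{A_{i\to\mu}}.$$

The estimate $\widehat x_i$ is formed like $x_{i\to\mu}$, using all $j$ neighbors. Let $\mathrm{MSE}_t=N^{-1}\|\widehat{\boldsymbol x}-\boldsymbol x^0\|^2$ after $t$ iterations.

The algorithm of [1] has $\omega=1$ and $\ell=0$. Some convention is needed, because for $\rho<1$ a positive fraction of the sums inside the maximum vanish. We take the floor $\ell$ to be half of their current average. We start from $x_{i\to\mu}=0$ and $\chi_{i\to\mu}=\chi_0=\|\boldsymbol y\|/\sqrt{kN}$. Both $\ell$ and $\chi_0$ are rounded down to a power of two, which simplifies the limit $N\to\infty$.

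Let $Z$ be standard normal with density $\phi$, and define

$$p_\xi(a)=\mathbb P(|\xi+Z|>a),\qquad r_\xi(a)=\mathbb E(\eta(\xi+Z;a)-\xi)^2,$$

$$p=\rho+(1-\rho)p_0(a),\qquad r=\rho(1+a^2)+(1-\rho)r_0(a).$$

The Donoho–Tanner threshold $\rho_c$ is the density at which $\min_a r=\alpha$ [3]. Let $a_*$ be the minimizer, and put

$$\Gamma=\frac{\alpha}{\partial_\rho r}=\frac{\alpha(1-\rho_c)}{1+a_*^2-\alpha}.$$

Set $q=1$ if $\beta>0$ and $q=2$ if $\beta=0$. For $s\in\mathbb R$, define

$$\rho_j=\begin{cases}\rho_c-\dfrac{\Gamma\beta a_*^2}{4j},&\beta>0,\\[3mm] \rho_c+\dfrac{\Gamma}{j^2}\left[\dfrac{a_*^2(3\alpha-a_*^2)}{12}-\Big(\dfrac{s}{a_*}-\dfrac{a_*}{2}\Big)^2\right],&\beta=0.\end{cases}\tag{2}$$

**Theorem 1.** *Let $1/2\le\alpha<1$, $\omega=1+s/j$ and $0<\rho_0<\rho_c$. There are constants $j_0,L,c>0$, depending only on $\alpha,s,\rho_0,\pi$ and the law of $F$, such that the following holds for each fixed $j\ge j_0$.*

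*(a) If $\rho_0\le\rho\le\rho_j-Lj^{-q-1/2}$, then for every $t$, $\mathrm{MSE}_t\le Le^{-c(\rho_j-\rho)t}$ with probability tending to one as $N\to\infty$.*

*(b) If $\rho\ge\rho_j+Lj^{-q-1/2}$, there is an $\epsilon>0$ such that for every $t$, $\mathrm{MSE}_t\ge\epsilon$ with probability tending to one as $N\to\infty$.*

In this range of $\alpha$ we have $a_*<1$, so $a_*^2<3\alpha$. Random signs with $s=a_*^2/2$ therefore give recovery strictly above $\rho_c$ for all large $j$.

The restriction on $\alpha$ disappears if the threshold is controlled externally, as in AMP.

**Theorem 2.** *For every rational $\alpha\in(0,1)$, conclusions (a) and (b) hold when $\chi_0$, the floors and time-dependent factors $\omega_t$ are the deterministic values specified in Section III-E. These values are computed from density evolution and depend on the signal law.*

## III. Threshold analysis

Throughout, $\rho\in[\rho_0,1]$, $J=j-1$ and $K=k-1$. The symbols $O$ and $o$ refer to $j\to\infty$. They and the positive constants $c$ are uniform in $t$ and $\rho$.

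### A. Density evolution

We use the standard reduction to a tree [15]. First suppose that $\chi_0$ and the floors are deterministic. For fixed $t$, each message is a function of a bounded neighborhood, and the number of neighborhoods containing a cycle is bounded in probability. By the law of large numbers, empirical averages converge in probability to expectations on the $(j,k)$-regular tree. Lemma 1 below supplies the integrability.

Call such a choice *admissible* if $\chi_0/\sqrt{\alpha\mathbb E(x^0)^2}\in[1/2,1]$ and each floor is between $1/4$ and $1/2$ of the expected sum in (1). A rounded convergent average has at most two possible limits. By induction, the first $t$ iterations of the actual algorithm therefore agree, with probability tending to one, with one of finitely many admissible runs. It suffices to analyze the tree uniformly over admissible choices.

At time $t$ write $x_{i\to\mu}-x_i^0=\tau_te_t$ and $\chi_{i\to\mu}=\theta_th_t$, with deterministic scales defined below. Put

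$$P_t=\mathbb Eh_t,\qquad R_t=\mathbb Ee_t^2,\qquad a_t=\theta_t/\tau_t.$$

Initially $\tau_0^2=\mathbb E(x^0)^2$ and $\theta_0=\chi_0$.

A measurement node receives $K$ independent copies $(F_l,e_l,h_l)$ of $(F,e_t,h_t)$, where $F$ is independent of $(e_t,h_t)$. Let

$$u_l=\frac{F_l^2h_l}{P_t},\qquad w_l=\frac{F_l^2e_l^2}{R_t},\qquad z=-\frac{\sum_lF_le_l}{\sqrt{KR_t}}.$$

Let $\bar u,\bar w$ denote the averages over $l$. Let $\gamma=\max(\bar u,\ell')$, where $\ell'\in[1/4,1/2]$ is the normalized floor, and put

$$m_1=\mathbb E\gamma^{-1},\qquad m_2=\mathbb E[z^2\gamma^{-2}]=\mathbb E[\bar w\gamma^{-2}].$$

A signal node combines $J$ independent measurement nodes into

$$S=\frac1{Jm_1}\sum_\nu\frac{F_\nu^2}{\gamma_\nu},\qquad G=\frac1{\sqrt{Jm_2}}\sum_\nu\frac{F_\nu z_\nu}{\gamma_\nu}.$$

We define the new scales by

$$\theta_{t+1}=\frac{\omega KP_t}{Jm_1}\theta_t,\qquad \tau_{t+1}^2=\frac{KR_tm_2}{Jm_1^2}\tau_t^2.\tag{3}$$

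With $a=a_{t+1}$ and $\xi=x^0/\tau_{t+1}$, substitution gives $A=S/\theta_{t+1}$ and $aB=S\xi+G$. Hence

$$e_{t+1}=\frac{\eta(S\xi+G;a)}{S}-\xi,\qquad h_{t+1}=\frac{\mathbf 1\{|S\xi+G|>a\}}{S},\tag{4}$$

where $\xi$ is independent of $(S,G)$. These equations are exact. From now on, $S$ and $G$ at time $t$ mean those that produce $(e_t,h_t)$.

We need two groups of Gaussian identities. Stein's formula for soft thresholding [13] is

$$r_\xi=2p_\xi-1+\mathbb E\min\{(\xi+Z)^2,a^2\}.\tag{5}$$

Since $|\xi+Z|$ increases stochastically with $|\xi|$, it implies

$$r_\xi-r_0\ge2(p_\xi-p_0)\ge0,\qquad 2\le\frac{1+a^2-r_\xi}{1-p_\xi}\le2+a^2.\tag{6}$$

Next let $I_n=\rho\,\mathbb E(Z-a)^n+2(1-\rho)\mathbb E[(Z-a)^n;Z>a]$, so that $I_0=p$ and $I_2=r$. With primes denoting $\partial_a$, we have $I_1=-ap-p'$. For $n\ge1$ we also have $I_n'=-nI_{n-1}$ and $I_{n+1}=nI_{n-1}-aI_n$. Thus $r''=2p$ and $r-p=ar'/2$. At $(a_*,\rho_c)$, where $I_1=0$,

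$$p=r=\alpha,\qquad p'=-a_*\alpha,\qquad I_4=\alpha(3+a_*^2).\tag{7}$$

### B. Corrected Gaussian approximation

Let $\mathcal G$ be generated by all the variables entering $(S,G)$ except the signs of the $JK$ entries $F_{\nu l}$. Given $\mathcal G$, we have $G=\sum\pm g_{\nu l}$ with independent fair signs, where

$$g_{\nu l}^2=\frac{F_\nu^2w_{\nu l}}{JKm_2\gamma_\nu^2}.$$

Put $T=\sum g_{\nu l}^2$ and $Q=\sum g_{\nu l}^4$. Note that $\mathbb ES=\mathbb ET=1$.

**Lemma 1.** *Fix a compact interval $\mathcal A\subset(0,\infty)$ and let $n=10^4$. Suppose that $j$ is large and $a_1,\dots,a_t\in\mathcal A$.*

*(i) At time $t$, the variables $e_t,h_t,G/S,1/S$ are bounded in $L^n$. Also $P_t,R_t\ge c$ and $m_1,m_2=1+O(1/j)$.*

*(ii) There is an event $\mathcal E\in\mathcal G$ of probability $1-O(j^{-10})$ on which $|S-1|,|T-1|\le j^{-1/3}$ and, for $t\ge3$,*

$$\mathbb E[\psi(G)\mid\mathcal G]=\Big(1-\frac Q3\partial_T^2\Big)\mathbb E_Z\psi(\sqrt TZ)+O(j^{-2.9}).\tag{8}$$

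*This is uniform over functions $\psi$ whose supremum norm and total variation on $[-y,y]$ are $O(1+y^4)$. For $t=1,2$ the error is $O(j^{-0.9})$. If $\psi\ge0$, the operator in parentheses may be replaced by a factor $1+o(1)$.*

*Proof.* We propagate the bounds $\|e_t\|_n,\|h_t\|_n\le L_0$ and $P_t,R_t\ge c_0$. They hold at time $0$ for large $L_0$ and small $c_0$, because $\rho\ge\rho_0$. Assume them at time $t-1$.

*Moments.* Rosenthal's inequality [14] bounds the $L^n$ norm of a sum of independent centered variables by $C_n[(\sum\mathbb EX_i^2)^{1/2}+(\sum\mathbb E|X_i|^n)^{1/n}]$. It gives $\|z\|_n=O(1)$, and shows that $\bar u-1$ and $\bar w-1$ are $O(j^{-1/2})$ in $L^{n/2}$. So $\gamma=\bar u\in[1/2,2]$ outside an event of probability $O(j^{-20})$, and Taylor's formula gives $m_1,m_2=1+O(1/j)$.

Since $\gamma\ge1/4$, a second application gives, for every fixed $m$,

$$\|G\|_n\le C_n+o(1),\qquad \|T-1\|_{n/2}+\|S-1\|_m=O(j^{-1/2}).$$

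For $J\ge2m/\kappa$, the inequality of arithmetic and geometric means yields

$$\mathbb ES^{-m}\le\big[\mathbb E(m_1\gamma/F^2)^{\kappa/2}\big]^{2m/\kappa}=O(1).$$

Hence $\|1/S\|_n=1+o(1)$. Let $G_\nu$ be the $\nu$th term of $G$, and let $S_\nu$ be $S$ without its $\nu$th term. Then

$$|G|/S\le2|G|+\sum_\nu|G_\nu|\cdot\mathbf 1\{S_\nu<1/2\}/S_\nu .$$

The two factors in each summand are independent. The preceding bounds, applied to $S_\nu$ with large $m$, show that the second factor is $O(j^{-2})$ in $L^n$. Thus $\|G/S\|_n\le2C_n+o(1)$. Since $|e_t|\le(|G|+a_t)/S$, the moment bounds are reproduced when $L_0>2C_n+\max\mathcal A+1$.

*Expansion.* Let $\mathcal E$ require the stated bounds on $S$ and $T$, and also $\gamma_\nu\le2$, $|g_{\nu l}|\le j^{-0.99}$ and $w_{\nu l}\le j^{0.02}$ for all $\nu,l$. Markov's inequality gives the required probability. On $\mathcal E$ we have $Q\le2j^{-1.98}$. Expanding $\log\cos$ gives, for $|v|\le j^{0.99}$,

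$$\prod_{\nu,l}\cos(g_{\nu l}v)=e^{-Tv^2/2}\Big[1-\frac{Qv^4}{12}+O\big(j^{-3.96}(v^6+v^8)\big)\Big].$$

The main term is the Fourier transform of $(1-\frac Q3\partial_T^2)\phi_T$, where $\phi_T$ is the normal density of variance $T$.

We use Esseen's inequality [14]. If a probability law and a signed measure of mass one with bounded density have transforms $\varphi,\tilde\varphi$, their distribution functions differ by

$$O\Big(\int_{|v|\le\Lambda}\frac{|\varphi-\tilde\varphi|}{|v|}\,dv+\frac1\Lambda\Big).$$

With $\Lambda=j^{0.99}$, the difference is $O(j^{-0.99})$ at every time.

*Improving the error.* Suppose the difference is $O(j^{-b})$ at one time, with $b\in\{0.99,1.97\}$. If $\xi\ge0$ and $G\in(a,a+1)$, then $e=(G-a)/S$. The case $\xi<0$ is symmetric. The approximating density is bounded below on this interval. Restrict $|F|$ to a compact subset of $(0,\infty)$ of positive probability. For $j^{-0.02}\le v'\le j^{b-0.01}$, integration by parts then gives

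$$\mathbb E\sin^2(v'\sqrt w)\ge c\min(1,v'^2)-O(j^{-b}(1+v'))\ge c'j^{-0.04}.$$

Apply Hoeffding's inequality on a grid of mesh $1/j$, and interpolate using $w_{\nu l}\le j^{0.02}$. With probability $1-O(j^{-10})$,

$$\sum_l\sin^2(v'\sqrt{w_{\nu l}})\ge cj^{0.96}$$

for every $\nu$ and every such $v'$. Add this to the event $\mathcal E$ of the next time, together with the existence of a $\nu$ whose $|F_\nu|$ lies in the compact set.

For that $\nu$ we have $|g_{\nu l}v|=v'\sqrt{w_{\nu l}}$ with $v'\asymp|v|/j$. Since $|\cos x|\le e^{-\sin^2x/2}$, the transform is at most $e^{-cj^{0.96}}$ for $j^{0.99}\le|v|\le j^{b+0.98}$. The difference at the next time is therefore $O(j^{-b-0.98})$. In particular it is $O(j^{-2.95})$ for all $t\ge3$.

Truncating $\psi$ at $|G|=j^{0.01}$ and integrating by parts proves (8). The tails are negligible by Hoeffding's inequality for random signs. On the truncated range the approximating density is $(1+o(1))\phi_T$, which proves the assertion for $\psi\ge0$.

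Finally, (5) shows that $p_\xi$ and $r_\xi$ are locally Lipschitz in $a$, uniformly in $\xi$. Taking $\xi'=S\xi/\sqrt T$ on $\mathcal E$ and $\xi'=0$ elsewhere, we obtain

$$P_t=\mathbb Ep_{\xi'}(a_t)+o(1),\qquad R_t=\mathbb Er_{\xi'}(a_t)+o(1).\tag{9}$$

By (6), this reproduces $P_t,R_t\ge c_0$ for small $c_0$. ∎

The same proof with $j$ in place of $J$ shows that the mean squared error of $\widehat x_i$ on the tree is $\asymp\tau_t^2$. We therefore only have to follow $\tau_t$.

### C. Expansion of one iteration

We first isolate the effect of the signal amplitudes. Let $(e^\infty,h^\infty)$ equal $(e_t,h_t)$ when $x^0=0$, and $((G-a_t\,\mathrm{sgn}\,x^0)/S,\,1/S)$ otherwise. Inspection of (4) gives $h_t\le h^\infty$ and $e_t^2\le(e^\infty)^2$. Put

$$P^\infty=\mathbb Eh^\infty,\quad R^\infty=\mathbb E(e^\infty)^2,\quad \Delta^P=P^\infty-P_t,\quad\Delta^R=R^\infty-R_t,$$

and $\Delta_t=\Delta^P+\Delta^R$. For $t\ge3$, (6) and Lemma 1(ii) for non-negative $\psi$ give

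$$(2-o(1))\Delta^P-O(j^{-2.9})\le\Delta^R\le O(\Delta^P+j^{-2.9}).\tag{10}$$

The two pairs differ only if $0<|x^0|\le\tau_t(|G|+a_t)/S$. Hence $\Delta_t\to0$ uniformly as $\tau_t\to0$.

Each moment $\mathbb E[e_t^{2m}h_t^{m'}]$ with $m+m'\le3$ differs from its $\infty$ version by $O(\Delta_t^{3/4})$. To see this, let $X=(e^\infty)^2-e_t^2+h^\infty-h_t$ and $Y=1+(e^\infty)^2+h^\infty\ge X$. The difference is at most a constant times $\mathbb E[XY^2]\le(\mathbb EX)^{3/4}(\mathbb EY^9)^{1/4}$.

Put $U_t=\tau_t^2/\theta_t$ and

$$d_t=|a_t-a_*|+|\rho-\rho_c|+\Delta_t^{3/4},\qquad E_t=\frac{d_t+d_{t-1}}{j^q}+\frac{\Delta_t^{3/4}}j+j^{-q-1/2}.$$

**Lemma 2.** *Under the assumptions of Lemma 1, for $t\ge4$,*

$$\begin{aligned}\log\frac{\theta_{t+1}}{\theta_t}&=f_1(a_t,\rho)+\log\frac{P_t}{P^\infty}+O(E_t),\\ \log\frac{U_{t+1}}{U_t}&=f_2(a_t,\rho)+\log\frac{R_t/R^\infty}{P_t/P^\infty}+O(E_t),\end{aligned}\tag{11}$$

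*where*

$$f_1=\log\frac{\omega p}{\alpha}-\frac{\alpha/p-1}{j}+\lambda_P-\lambda_C,\qquad f_2=\log\frac r{\omega p}+\lambda_R-\lambda_P.$$

*The numbers $\lambda_P,\lambda_C,\lambda_R$ are $O(j^{-q})$ and do not depend on $t,a_t,\rho$. Moreover,*

$$\lambda_R-\lambda_C=\frac{\beta a_*^2}{4j}\quad(q=1),\qquad \lambda_R-\lambda_C=\frac{a_*^2(3+a_*^2-3\alpha)}{12j^2}\quad(q=2).$$

*Proof. Signal node.* Let $H(T)=Tr(a_t/\sqrt T)$. Since $r-p=ar'/2$, we have $H'(T)=p(a_t/\sqrt T)$. By (8), the moments $\mathbb E(h^\infty)^m$ and $\mathbb E[(e^\infty)^2(h^\infty)^{m-2}]$ equal

$$\mathbb E\Big[S^{-m}\Big(1-\frac Q3\partial_T^2\Big)\Psi(T);\,\mathcal E\Big]+O(j^{-2.9}),$$

with $\Psi=H'$ and $\Psi=H$ respectively.

Both $S-1$ and $T-1$ are $O(j^{-q/2})$ in $L^4$. For signs this holds because each is an average of $J$ independent centered terms of size $O(j^{-1/2})$. Also $\|Q\|_2=O(j^{-2})$. Taylor's formula at $S=T=1$ turns the last display into

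$$\Psi+\frac{m(m+1)}2\Psi\,\mathrm{Var}S-m\Psi'\,\mathrm{Cov}(S,T)+\Psi''\Big(\frac{\mathrm{Var}T}2-\frac{\mathbb EQ}3\Big)+O(j^{-q-1/2}).\tag{12}$$

In particular, for $m=1,2$ and $t\ge3$, the variables $u,w$ formed from $(e_t,h_t)$ satisfy

$$\mathbb Eu^{m+1},\ \mathbb E[wu^m]=p^{-m}\,\mathbb EF^{2m+2}+O(\Delta_t^{3/4}+j^{-q}).\tag{13}$$

In the same way, $\mathbb Ee_t^4=I_4+O(\Delta_t^{3/4}+j^{-q})$.

If $q=1$, then $\mathrm{Var}S$, $\mathrm{Cov}(S,T)$ and $\mathrm{Var}T$ all equal $\beta/j+O(j^{-3/2})$.

If $q=2$, the centered summands of $S$ and $T$ are $-(\bar u-1)$ and $(\bar w-1)-2(\bar u-1)$, up to $O(1/j)$ in $L^2$. Hence, up to $O(j^{-1/2})$,

$$JK\big(\mathrm{Var}S,\ \mathrm{Cov}(S,T),\ \mathrm{Var}T,\ \mathbb EQ\big)=\big(\mathrm{Var}\,u,\ \mathrm{Cov}(u,2u-w),\ \mathrm{Var}(w-2u),\ \mathbb Ew^2\big),$$

with $u,w$ formed at time $t-1$. By (7) and (13), up to $O(d_{t-1}+j^{-1/2})$,

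$$j^2\mathrm{Var}S=j^2\mathrm{Cov}(S,T)=1-\alpha,\qquad j^2\mathrm{Var}T=3+a_*^2-\alpha,\qquad j^2\mathbb EQ=3+a_*^2.$$

At $(a_*,\rho_c)$ we have $H(1)=H'(1)=\alpha$ and $H''(1)=\alpha a_*^2/2$. Inserting these values into the correction terms of (12) gives

$$\log P^\infty=\log p+\lambda_P+O(E_t),\qquad \log R^\infty=\log r+\lambda_R+O(E_t).$$

The value of $\lambda_P$ will not be needed, and

$$\lambda_R=\frac\beta j\Big(1+\frac{a_*^2}4\Big)\quad(q=1),\qquad \lambda_R=\frac1{j^2}\Big(1-\alpha+\frac{a_*^2(3+a_*^2-3\alpha)}{12}\Big)\quad(q=2).$$

*Measurement node.* We expand $1/\gamma$ in powers of $\bar u-1$. The event $\gamma\ne\bar u$ is negligible.

If $q=1$, then up to $O(j^{-3/2})$,

$$m_1=1+\frac{\mathrm{Var}\,u}{K},\qquad m_2-m_1=-\frac{2\,\mathbb E[(w-u)u]}K.$$

If $q=2$, let $v_2,v_3$ be the second and third central moments of $u$. By (13),

$$\begin{aligned}m_1&=1+\frac{v_2}K+\frac{3v_2^2-v_3}{K^2}+O(j^{-5/2})\\&=1+\frac{1-p}{Kp}+\frac{(1-p)(2-p)}{(Kp)^2}+O(E_t)\\&=\frac{Kp}{kp-1}\Big(1+\frac{1-\alpha}{j^2}\Big)+O(E_t).\end{aligned}$$

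Expand $\mathbb E[(\bar w-\bar u)\gamma^{-2}]$ to third order in $\bar u-1$. Up to $O(j^{-5/2})$, this expresses $m_2-m_1$ as a combination of $\mathbb E[(w-u)u]$ and $\mathbb E[(w-u)u^2]$ with coefficients $O(1/j)$.

In both cases, (13) now yields

$$\log\frac{m_2}{m_1}=O(E_t),\qquad \log\frac{Jm_1}K=\log\alpha+\frac{\alpha/p-1}j+\lambda_C+O(E_t),$$

where $\lambda_C=\beta/j$ for $q=1$ and $\lambda_C=(1-\alpha)/j^2$ for $q=2$. Substitution into (3) proves the lemma. ∎

We now locate the common zero of $f_1$ and $f_2$ for $\omega=1+s/j$. The pair $(f_1,f_1+f_2)$ is an $O(1/j)$ perturbation in $C^1$ of $(\log(p/\alpha),\log(r/\alpha))$. At $(a_*,\rho_c)$ the latter pair vanishes, and its Jacobian is triangular with diagonal $(-a_*,1/\Gamma)$. There is thus a zero $(\hat a,\hat\rho)=(a_*,\rho_c)+O(1/j)$.

For $q=1$, the equation $f_1+f_2=0$ gives $\hat\rho=\rho_j+O(j^{-2})$.

For $q=2$, it first gives $\hat\rho-\rho_c=O(j^{-2})$. Then $f_1=0$ gives $\alpha/p-1=s/j+O(j^{-2})$, so that $\hat a-a_*=s/(a_*j)+O(j^{-2})$. Since $r''=2\alpha$ at $(a_*,\rho_c)$, the equation $f_1+f_2=0$ becomes

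$$\frac{\hat\rho-\rho_c}{\Gamma}+\frac1{j^2}\Big[\frac{s^2}{a_*^2}-s+\frac{a_*^2(3+a_*^2-3\alpha)}{12}\Big]=O(j^{-3}).$$

Completing the square gives (2). In both cases, and for every $\alpha\in(0,1)$,

$$\hat\rho=\rho_j+O(j^{-q-1}).\tag{14}$$

### D. Inequalities for the dense matrix limit

To show that this zero governs the whole trajectory, we need some global estimates. In this subsection $\alpha\ge1/2$. By (7),

$$1/\alpha=1+a_*b(a_*),\qquad b(a)=e^{a^2/2}\int_0^ae^{-x^2/2}\,dx.$$

Hence $a_*<0.877$ and $\rho_c>0.19$.

**Lemma 3.** *Let $\mathcal A=[\underline a,\alpha^{-1/2}]$, with $\underline a>0$ sufficiently small.*

*(i) For $\omega=1+s/j$ and large $j$, we have $a_t\in\mathcal A$ for all $t\ge1$.*

*(ii) At $\rho=\rho_c$, put $\zeta=a^2/a_*^2$. Each of $\log(\alpha/p)$, $\log(r/p)$, $\log(\zeta p/\alpha)$ and $\log(\zeta p/r)$, divided by $a-a_*$, is bounded below by a positive constant on $\mathcal A$.*

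*(iii) For $\rho\le\rho_c$, we have $r<2p$ on $\mathcal A$.*

*Proof.* (i) By (3), $a_1\in[1/2-o(1),1+o(1)]$. By (9), if $a_t=a\in\mathcal A$ then

$$a_{t+1}=\frac{a\bar P}{\sqrt{\alpha\bar R}}+o(1),$$

where $(\bar P,\bar R)$ is a mixture of the pairs $(p_\xi,r_\xi)$. We claim that $\bar R-a^2\bar P^2\ge c$.

If $\bar P\ge1/2$, this follows from $\bar R\ge2\bar P-1+a^2\bar P$, a consequence of (5). If $\bar P<1/2$, then $a^2\le2$ and (6) give

$$a^2(\bar P^2-p_0^2)\le2(\bar P-p_0)\le\bar R-r_0.$$

It remains to check that $r_0>a^2p_0^2$. The ratio $r_0/p_0=\mathbb E[(Z-a)^2\mid Z>a]$ decreases in $a$ and equals $0.361\ldots$ at $\sqrt2$, whereas $\max_a a^2p_0=0.331\ldots$. The claim follows, and $a_{t+1}\le\alpha^{-1/2}$.

For the lower bound, $\bar P/\sqrt{\alpha\bar R}\ge p_0(a)/\sqrt{\alpha(1+a^2)}$. The right side is positive and continuous, and tends to $\alpha^{-1/2}>1$ as $a\to0$. So $a_{t+1}\ge\underline a$ if $\underline a$ is small enough.

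(ii) The first two assertions follow from $p'<0$ and $r-p=a\int_{a_*}^ap$. For the third,

$$\frac{(a^2p)'}{2a}=\rho_c+(1-\rho_c)(p_0-a\phi)>0,$$

because $p_0-a\phi$ attains its minimum at $\sqrt3$, where it exceeds $-0.08$.

Since $p$ decreases and $a^2p$ increases, the average of $p$ between $a_*$ and $a$ is at most $p(a)\max(1,a/a_*)$. Using $a_*<1$ and $a^2\le2$, we get

$$\frac{\zeta p-r}{a-a_*}\ge p(a)\Big[\frac{a+a_*}{a_*^2}-a\max(1,a/a_*)\Big]>0.$$

(iii) By (5), $r-2p=\rho a^2+(1-\rho)\mathbb E\min(Z^2,a^2)-1$, which increases in $a$ and $\rho$. At $a=\alpha^{-1/2}$ and $\rho=\rho_c$ it has the sign of

$$\mathbb E\min(\alpha Z^2,1)-p_0(a_*).$$

At $\alpha=1/2$ this is $0.371\ldots-0.380\ldots<0$. We show that it decreases in $\alpha$. The derivative of the first term is at most $\mathbb E[Z^2;Z^2<2]<0.43$. Since $a_*\le b(a_*)\le1.5a_*$,

$$\Big|\frac{d\alpha}{da_*}\Big|=\alpha^2b(a_*)+\alpha a_*\le\frac{1.5a_*}{(1+a_*^2)^2}+\frac{a_*}{1+a_*^2}<1.$$

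The derivative of $p_0(a_*)$ in $\alpha$ is therefore at least $2\phi(0.877)>0.54$. ∎

### E. Proofs of the theorems

Put $\delta_t=|a_t-\hat a|+|\rho-\hat\rho|+\Delta_t$, which is bounded. Young's inequality gives $\Delta^{3/4}/j\le j^{-1/3}\Delta+j^{-3}$, so

$$E_t=O\big(j^{-1/3}(\delta_t+\delta_{t-1})+j^{-q-1/2}\big).\tag{15}$$

*Proof of Theorem 1.* Define

$$V_t=\max(\theta_t,\hat a^2U_t),\qquad W_t=\min(\theta_t,\hat a^2U_t).$$

By Lemma 3(i), both are $\asymp\tau_t$. Let $\sigma=\log(a_t^2/\hat a^2)$, which is the logarithm of $\theta_t/(\hat a^2U_t)$. Let $\varphi_1,\varphi_2$ be the left sides of (11). The increments are as follows.

| | $a_t\ge\hat a$ | $a_t\le\hat a$ |
|---|---|---|
| $\log(V_{t+1}/V_t)$ | $\max(\varphi_1,\varphi_2-\sigma)$ | $\max(\varphi_1+\sigma,\varphi_2)$ |
| $\log(W_{t+1}/W_t)$ | $\min(\varphi_1+\sigma,\varphi_2)$ | $\min(\varphi_1,\varphi_2-\sigma)$ |

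At $\rho=\hat\rho$, the four functions $-f_1$, $f_2$, $f_1+\sigma$ and $\sigma-f_2$ of $a$ vanish at $\hat a$. They converge in $C^1(\mathcal A)$ to the functions of Lemma 3(ii). Their quotients by $a-\hat a$ are therefore at least $c$. Also $\partial_\rho f_1,\partial_\rho f_2\ge c$, because $p_0<1$ and $(1+a^2)p_0-r_0=2a\phi(a)>0$.

(a) Let $\rho\le\hat\rho$. Lemma 3(iii) and continuity give $R^\infty/P^\infty\le2-c$. By (10), both logarithms on the right of (11) are then at most $-c\Delta_t+O(j^{-2.9})$. The table and (15) yield, for $t\ge4$,

$$\log\frac{V_{t+1}}{V_t}\le-c\delta_t+O\big(j^{-1/3}\delta_{t-1}+j^{-q-1/2}\big).$$

Sum over time. For large $j$, the terms in $\delta_{t-1}$ are absorbed by the negative terms, apart from one bounded initial term. Since $\delta_t\ge\hat\rho-\rho$,

$$\log V_t\le O(1)-t\big[c(\hat\rho-\rho)-O(j^{-q-1/2})\big].$$

Together with (14), this proves (a) for large $L$.

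(b) Let $\rho\ge\hat\rho$. The two logarithms on the right of (11) are $O(\Delta_t)$, so

$$\log\frac{W_{t+1}}{W_t}\ge c\delta_t-O\big(\Delta_t+j^{-1/3}\delta_{t-1}+j^{-q-1/2}\big).$$

For the given $j$, choose $\tau^\circ>0$ such that $\tau_t\le\tau^\circ$ implies $\Delta_t\le j^{-3}$. Suppose $\rho\ge\rho_j+Lj^{-q-1/2}$ with $L$ large. Over any stretch of times $t\ge4$ with $\tau_t\le\tau^\circ$, the increments of $\log W_t$ sum to at least $-O(1)$. Also $\tau_{t+1}\asymp\tau_t$ at every time, by (3). Hence $\inf_t\tau_t\ge c\min(\tau_0,\tau^\circ)>0$. ∎

*Proof of Theorem 2.* Take $\chi_0=\sqrt{\alpha\mathbb E(x^0)^2}$, and set each floor to half of the expected sum in (1). Let $\hat a$ be the value found in Section III-C for the given $s$. By (3), $a_{t+1}$ is proportional to $\omega_t$, so we choose $\omega_t$ to make $a_{t+1}=\hat a$.

Lemmas 1 and 2 then apply at all times. The factor $\omega_t$ cancels when the two lines of (11) are added:

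$$\log\frac{\tau_{t+1}^2}{\tau_t^2}=(f_1+f_2)(\hat a,\rho)+\log\frac{R_t}{R^\infty}+O(E_t).$$

The first term vanishes at $\hat\rho$ and has derivative at least $c$ in $\rho$. By (10), the second lies between $-O(\Delta_t)$ and $-c\Delta_t+O(j^{-2.9})$. The two summation arguments above now apply with $\tau_t^2$ in place of $V_t$ and $W_t$. ∎

## IV. Evaluation of the formulas

At the compression rate $\alpha=1/2$ used in [1], we have $a_*=0.8769\ldots$, $\rho_c=0.1928\ldots$ and $\Gamma\approx0.318$. Theorem 1 gives the following leading terms, with rounded coefficients.

| Non-zero entries | $\omega$ | Threshold |
|---|---|---|
| Gaussian | $1$ | $\rho_c-0.122/j$ |
| $\pm1$ | $1$ | $\rho_c-0.046/j^2$ |
| $\pm1$ | $1+0.384/j$ | $\rho_c+0.015/j^2$ |

None of these coefficients depends on $\pi$. We have not made $j_0$ explicit, so the theorem makes no claim at $j=10$. Formally, the first row accounts for $0.012$ of the gap of $0.028$ measured there. With external control, Theorem 2 gives a gain over $\rho_c$ for random signs and large $j$ whenever $a_*^2<3\alpha$, that is, for $\alpha$ above about $0.376$.

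Lemma 2 also explains the gain. A measurement with few neighbors above the threshold carries little interference, and the weights $1/C_{\mu\to i}$ favor such measurements. Raising the normalized threshold from $a_*$ to $a_*+x$ costs about $x^2$ in $\log(\tau_{t+1}^2/\tau_t^2)$. It also makes the weighting more effective, which saves about $a_*x/j$. For random signs, the choice $\omega=1$ settles at $x=O(j^{-2})$ and misses this saving. Attenuation moves $x$ to the optimum $a_*/(2j)$. For a dense matrix the saving is zero.

## V. Summary

We have found the leading finite-degree correction to the threshold of the Kabashima–Wadayama algorithm with a variance floor, for large fixed degree and under moment conditions. The result covers $\alpha\ge1/2$ with the algorithm's own threshold control, and every rational $\alpha\in(0,1)$ with external control. Unequal magnitudes of the entries cost order $1/j$, and sparsity alone costs order $1/j^2$. For random signs and $a_*^2<3\alpha$, attenuation makes the sparse matrix strictly better than the dense one.

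These statements concern the iteration, with $N\to\infty$ taken first. Whether (2) with $s=0$ also describes exact $l_1$-norm minimization, and how large the gain can be at small degrees, remain open.
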